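\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\gtr}{tr}
\DeclareMathOperator{\cov}{\mathsf{Cov}}

\title{A Convexity Proof for Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the dimension-free bound of Reeves and Pfister on the Kullback--Leibler error of discrete-time diffusion sampling, with the same assumptions and the same constant. The original argument proves a Markov property, converts transition entropies into mutual information, and then invokes the I-MMSE relation. We use none of these steps. A likelihood ratio against a Gaussian random walk reduces the problem to one function of the signal amplitude, and two applications of Jensen's inequality give a supporting line for that function at every point. Nothing is differentiated, and no information--estimation identity or functional inequality is assumed. The exact error formula and the I-MMSE relation follow as by-products.
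\end{abstract}

\section{Introduction}

A diffusion sampler builds a draw from a target distribution by alternating small denoising steps with injections of Gaussian noise~\cite{sohl,ho,song}. Reeves and Pfister~\cite{RP} showed that its error in relative entropy is controlled by the largest step size, the total variance of the target, and the accuracy of the denoisers.

Analyses of such samplers usually rest on a substantial outside result. In continuous time this is Girsanov's theorem, combined with a time-reversal or filtering theorem. The discrete-time analysis in~\cite{RP} relies instead on the I-MMSE relation~\cite{GSV}, which identifies the derivative of mutual information with half the minimum mean-squared error (MMSE).

This paper shows that the Gaussian density formula, basic properties of conditional expectation, and Jensen's inequality are enough. The theorem is due to Reeves and Pfister, and our contribution is the proof.

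\subsection{Overview of Main Results}

We keep the notation of~\cite{RP}. Fix a distribution $\mu$ on $\bbR^d$, step sizes $\delta_1,\dots,\delta_n>0$, and measurable maps $f_1,\dots,f_n\colon\bbR^d\to\bbR^d$. Starting from $Z_0=Y_0=0$, the sampler and the comparison process evolve as
\begin{align}
Z_k&=Z_{k-1}+\delta_k f_k(Z_{k-1})+\sqrt{\delta_k}\,\tilde N_k, \label{eq:Z}\\
Y_k&=Y_{k-1}+\delta_k X+\sqrt{\delta_k}\,N_k, \label{eq:Y}
\end{align}
where $X\sim\mu$ and the standard Gaussian vectors $N_k,\tilde N_k$ are all independent. With $t_0\coloneqq0$ and $t_k\coloneqq\delta_1+\dots+\delta_k$, the vector $Y_n/t_n$ is $X$ plus Gaussian noise of covariance $t_n^{-1}\Id$. Hence $Z_n/t_n$ is an approximate sample from $\mu$ when $t_n$ is large and the relative entropy (in nats)
\[
\Delta_n\coloneqq D\big(\Law(Y_1,\dots,Y_n)\,\|\,\Law(Z_1,\dots,Z_n)\big)
\]
is small. Write $\delta_{\max}\coloneqq\max_k\delta_k$, and denote the total denoiser error by
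\[
\err_n\coloneqq\sum_{k=1}^n\frac{\delta_k}{2}\,\E\big\|f_k(Y_{k-1})-\E[X\mid Y_{k-1}]\big\|^2 .
\]

\begin{theorem}[{\cite[Theorem 1]{RP}}]\label{thm:main}
If $\E\|X\|^2<\infty$ and $\E\|f_k(Y_{k-1})\|^2<\infty$ for $1\le k\le n$, then
\[
\Delta_n\le\frac{\delta_{\max}}{2}\gtr(\cov(X))+\err_n .
\]
\end{theorem}

Section~\ref{sec:proof} contains the whole proof, and its key step is the single line~\eqref{eq:key}. Section~\ref{sec:intuition} explains that line and compares the proof with the original one. Section~\ref{sec:additional} shows that the same line also gives the exact value of $\Delta_n$.

\subsection{Background and Related Work}

The closest earlier proof, and the simplest one we know of, is that of Reeves and Pfister~\cite{RP}. Our two lemmas are equivalent to their exact expression for $\Delta_n$ and to the one-sided estimate that they deduce from I-MMSE, but we prove both directly. The closing telescoping sum is theirs. The Gaussian factorization in our Lemma~\ref{lem:ratio} is classical, and they use it to prove their Markov property.

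Analyses based on Girsanov's theorem include~\cite{chen,benton}. The papers~\cite{ABZ,AB} take that route to express the discretization error as an area determined by the MMSE curve. Wainwright~\cite{wainwright} gives a short elementary analysis of the same scheme in a different parameterization. His theorem bounds the error of the last iterate by weighted integrals of the derivative of the MMSE, and is aimed at the design of step sizes.

Several proofs of I-MMSE appear in~\cite{GSV}, and its connection with likelihood ratios is developed in~\cite{zakai}. The functions $F$ and $Q$ below are the usual free energy and mean overlap of a Gaussian channel; see~\cite{miolane}. The nearest antecedent of our Lemma~\ref{lem:convex} is the proof of I-MMSE by Han and Song~\cite[Section 2.1]{HS}, who also vary the amplitude while holding the signal and the noise fixed. They differentiate under the expectation, which requires a separate justification. We replace the differentiation by two inequalities, in the manner of the envelope argument of convex analysis. We have not seen this argument used for I-MMSE or for diffusion sampling.

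\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $N\sim\normal(0,\Id)$ be independent of $X$, and put $V_s\coloneqq sX+N$ for each amplitude $s\ge0$. The density of $V_s$ with respect to $\normal(0,\Id)$ is $e^{g_s}$, where
\[
g_s(v)\coloneqq\log\int\exp\Big\{s\langle x,v\rangle-\frac{s^2}{2}\|x\|^2\Big\}\,\mu(dx).
\]
The exponent is at most $\frac12\|v\|^2$, so $g_s(v)\le\frac12\|v\|^2$. Jensen's inequality gives $g_s(v)\ge s\langle\E X,v\rangle-\frac{s^2}{2}\E\|X\|^2$. Thus $g_s(V_r)$ is integrable for all $r,s\ge0$, and we may define
\[
F(s)\coloneqq\E\,g_s(V_s),\qquad Q(s)\coloneqq\E\big\|\E[X\mid V_s]\big\|^2 .
\]
Note that $F(0)=0$ and
\begin{equation}\label{eq:mono}
\|\E X\|^2=Q(0)\le Q(r)\le Q(s)\le\E\|X\|^2,\qquad 0\le r<s .
\end{equation}
Indeed, conditional expectation contracts $L^2$, and $V_r$ has the same joint law with $X$ as the noisier observation $\frac rsV_s+\sqrt{1-r^2/s^2}\,N'$, where $N'$ is an independent copy of $N$.

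Set $s_k\coloneqq\sqrt{t_k}$, so that $(X,Y_k)$ has the law of $(X,s_kV_{s_k})$. We first express $\Delta_n$ in terms of $F$ and $Q$.

\begin{lemma}\label{lem:ratio}
$\displaystyle\Delta_n=F(s_n)-\sum_{k=1}^n\frac{\delta_k}{2}Q(s_{k-1})+\err_n$.
\end{lemma}

\begin{proof}
Take as reference measure the law of the random walk given by~\eqref{eq:Z} with every $f_k\equiv0$. Multiplying the ratios of the Gaussian transition densities shows that $(Z_1,\dots,Z_n)$ has density
\[
\exp\sum_{k=1}^n\Big(\langle f_k(y_{k-1}),\,y_k-y_{k-1}\rangle-\frac{\delta_k}{2}\|f_k(y_{k-1})\|^2\Big),\qquad y_0\coloneqq0 .
\]
Given $X=x$, the process~\eqref{eq:Y} is the special case $f_k\equiv x$, for which the sum equals $\langle x,y_n\rangle-\frac{t_n}{2}\|x\|^2$. Averaging over $x$ shows that $(Y_1,\dots,Y_n)$ has density $\exp g_{s_n}(y_n/s_n)$.

Now take the expected logarithm of the ratio of these densities along $\{Y_k\}$, writing $f_k$ for $f_k(Y_{k-1})$. Since $N_k$ is centered and independent of $Y_{k-1}$, we obtain
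\[
\Delta_n=F(s_n)+\sum_{k=1}^n\frac{\delta_k}{2}\,\E\big[\|f_k\|^2-2\langle f_k,X\rangle\big],
\]
and all terms are integrable by assumption. Conditioning on $Y_{k-1}$ and completing the square turns the $k$th expectation into $\E\|f_k-\E[X\mid Y_{k-1}]\|^2-Q(s_{k-1})$.
\end{proof}

It remains to bound the growth of $F$.

\begin{lemma}\label{lem:convex}
For $0\le a<b$, we have $\displaystyle F(b)-F(a)\le\frac{b^2-a^2}{2}\,Q(b)$.
\end{lemma}

\begin{proof}
By Bayes' rule, the law of $X$ given $V_s=v$ has $\mu$-density $\exp\{s\langle x,v\rangle-\frac{s^2}{2}\|x\|^2-g_s(v)\}$, which is bounded in $x$. Jensen's inequality therefore gives, for all $u,v\in\bbR^d$,
\begin{equation}\label{eq:jensen}
g_s(v+u)-g_s(v)=\log\E\big[e^{s\langle u,X\rangle}\bigm|V_s=v\big]\ge s\big\langle u,\E[X\mid V_s=v]\big\rangle .
\end{equation}
It follows that, for all $r,s\ge0$,
\begin{equation}\label{eq:key}
F(r)\;\ge\;\E\,g_s(V_r)\;\ge\;F(s)+(r-s)\,s\,Q(s).
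\end{equation}
The first inequality is $D(\Law(V_r)\,\|\,\Law(V_s))\ge0$. For the second, evaluate the two outer sides of~\eqref{eq:jensen} at $v=V_s$ and $u=(r-s)X$, take expectations, and use $\E\langle X,\E[X\mid V_s]\rangle=Q(s)$.

Cut $[a,b]$ into $J$ intervals $[r,s]$ of length $h=(b-a)/J$. On each of them, \eqref{eq:key} and~\eqref{eq:mono} give $F(s)-F(r)\le hs\,Q(b)$. Summing yields
\[
F(b)-F(a)\le Q(b)\sum_{j=1}^Jh(a+jh)=\frac{(b-a)(a+b+h)}{2}\,Q(b),
\]
and we let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $F(0)=0$ and $s_k^2-s_{k-1}^2=\delta_k$, Lemma~\ref{lem:convex} gives $F(s_n)\le\sum_k\frac{\delta_k}{2}Q(s_k)$. By Lemma~\ref{lem:ratio} and~\eqref{eq:mono},
\[
\Delta_n-\err_n\le\sum_{k=1}^n\frac{\delta_k}{2}\big(Q(s_k)-Q(s_{k-1})\big)
\le\frac{\delta_{\max}}{2}\big(\E\|X\|^2-\|\E X\|^2\big)
=\frac{\delta_{\max}}{2}\gtr(\cov(X)).\qedhere
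\]
\end{proof}

\section{The Supporting Line: Intuition and Connections}\label{sec:intuition}

The amplitude enters $F(s)=\E\,g_s(V_s)$ twice, through the model $g_s$ and through the data $V_s$. The two inequalities in~\eqref{eq:key} treat these separately. A mismatched model can only lower the expected log-likelihood, so we never have to compute how $g_s$ varies with $s$. For a fixed model, the log-likelihood ratio is convex in the data, and the data move along a straight line with velocity $X$. Thus
\[
F(r)=\max_{s\ge0}\,\E\,g_s(rX+N)
\]
is a maximum of convex functions of $r$, and~\eqref{eq:key} says that it has a supporting line of slope $sQ(s)$ at $s$.

\subsection{Connection with the Original Proof}

Before its final sum, the proof in~\cite{RP} has three stages.
\begin{itemize}
\item It shows that $\{Y_k\}$ is a Markov chain, so that $\Delta_n$ splits over transitions. We never use the transition law of $\{Y_k\}$, because the density of the whole path is explicit.
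\item It rewrites each transition entropy as a conditional mutual information and combines these by sufficiency and the chain rule. Here the single term $F(s_n)$ is read off the path density.
\item It cites the I-MMSE theorem. Here the three displays in the proof of Lemma~\ref{lem:convex} replace both that theorem and its proof.
\end{itemize}

\subsection{Connection with the Log-Sobolev Inequality}

Since $\nabla g_b(v)=b\,\E[X\mid V_b=v]$, the case $a=0$ of Lemma~\ref{lem:convex} reads
\[
D\big(\Law(V_b)\,\|\,\normal(0,\Id)\big)\le\tfrac12\,\E\|\nabla g_b(V_b)\|^2 .
\]
This is the Gaussian logarithmic Sobolev inequality of Gross~\cite{gross} for a mixture of translates of $\normal(0,\Id)$. Our proof does not use that inequality. The special case is easy because $g_b$ is convex and the mixture comes with its own interpolation $sX+N$ to the Gaussian.

\section{Additional Results}\label{sec:additional}

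The analysis in~\cite{RP} also identifies $\Delta_n$ exactly in terms of the MMSE function
\[
M(t)\coloneqq\E\big\|X-\E[X\mid\sqrt t\,X+N]\big\|^2=\E\|X\|^2-Q(\sqrt t).
\]
So far we have used~\eqref{eq:key} only for $r<s$. Using it in both directions recovers that formula, together with the integral form of the I-MMSE relation~\cite{GSV}.

\begin{cor}
In the setting of Theorem~\ref{thm:main},
\[
\Delta_n=\frac12\sum_{k=1}^n\int_{t_{k-1}}^{t_k}\big(M(t_{k-1})-M(t)\big)\,dt+\err_n .
\]
Moreover, $I(X;\sqrt T\,X+N)=\frac12\int_0^TM(t)\,dt$ for every $T\ge0$.
\end{cor}

\begin{proof}
For $r<s$, apply~\eqref{eq:key} to $(r,s)$ and to $(s,r)$ to get
\[
(s-r)\,rQ(r)\le F(s)-F(r)\le(s-r)\,sQ(s).
\]
Thus $F(b)$ lies between the lower and upper Riemann sums of the nondecreasing function $sQ(s)$ for every partition of $[0,b]$. Hence
\[
F(b)=\int_0^bsQ(s)\,ds=\frac12\int_0^{b^2}Q(\sqrt t)\,dt .
\]
Substituting into Lemma~\ref{lem:ratio} proves the first claim. The second follows with $b=\sqrt T$, because
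\[
I(X;V_b)=\E\Big[b\langle X,V_b\rangle-\frac{b^2}{2}\|X\|^2-g_b(V_b)\Big]=\frac{b^2}{2}\,\E\|X\|^2-F(b).\qedhere
\]
\end{proof}

\begin{remark}
The factor $\frac12$ multiplying $\delta_{\max}$ in Theorem~\ref{thm:main} cannot be lowered. Take $d=n=\delta_1=1$ and $f_1\equiv0$, and let $X$ be uniform on $\{-c,c\}$ with $c>0$. Then $\err_1=0$ and $\gtr(\cov(X))=c^2$, while
\[
\Delta_1=F(1)=\tfrac12c^2-I(X;V_1)\ge\tfrac12c^2-\log2 .
\]
The ratio of the two sides of the theorem therefore tends to one as $c\to\infty$.
\end{remark}

\end{document}
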